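\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathrm{var}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\bf A Short Proof of the Berry-Esseen Bounds for Random Forests and Generalized U-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A subsampled random forest predicts by averaging a randomized kernel over a random collection of subsets of the data. Peng, Coleman and Mentch called such averages generalized U-statistics and proved Berry-Esseen bounds for them. We give a short proof of these bounds. The method is to add a small independent variable to the statistic and to remove it afterwards with an elementary smoothing lemma. For complete statistics, the right choice of variable reduces Stein's method to the exchange of two observations. The argument needs no concentration inequality, induction, Fourier analysis or prior Berry-Esseen theorem, and it gives smaller constants. For incomplete statistics, a Gaussian variable handles all ensemble sizes at once, and a term $(s/n)^{1/3}$ under six moments becomes $(s/n)^{1/2}$ under four. We also show that some of the original statements need an additional hypothesis.
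\end{abstract}

\section{Introduction}

Random forests \cite{Breiman} average many randomized trees, and confidence intervals for their predictions usually rest on a normal approximation. When each tree is grown on $s$ of the $n$ observations, the prediction resembles a U-statistic whose order grows with $n$. Mentch and Hooker \cite{MH} and Wager and Athey \cite{WA} used this structure to obtain central limit theorems. Peng, Coleman and Mentch \cite{PCM} then bounded the error of the approximation. Their main result is a Berry-Esseen theorem in two forms: one for the complete statistic, which uses every subsample (their Theorem 3), and one for the incomplete statistic, which uses about $N$ of them (their Theorem 5).

Bounds for complete statistics have a long history. Van Zwet \cite{vZ} and Friedrich \cite{Fr} worked with characteristic functions, as do Jing, Liu, Wang and Zhou \cite{JLWZ} in recent work on statistics of fixed order. Zhang \cite{Zh} used exchangeable pairs and fourth moments for a related class. The simplest route that we know to the bound in \cite{PCM} is the one taken there, which is due to Chen and Shao \cite{CS}. It compares the statistic with its linear part through a randomized concentration inequality, and then appeals to a separately proved Berry-Esseen theorem for that linear part.

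For incomplete statistics, Chen and Kato \cite{CK} approximated the subsampling error conditionally on the data. The proof in \cite{PCM} follows this plan, controlling two auxiliary U-statistics on an event of high probability and the random number of trees by Bernstein's inequality. Leung \cite{Leung} obtained the natural rate for non-randomized kernels, under as few as three moments, using Stein's method for Studentized statistics, variable censoring and an exponential lower tail bound. Nikoo, Zhang and Leung \cite{NZL} refined one of those results.

In this paper we treat both cases by perturbing the statistic with a small independent variable. In the complete case, the variable is chosen so that the error in Stein's equation is exactly a sum of three terms, each bounded in one line. In the incomplete case, it is chosen to keep the conditional variance close to one. The conditional error can then simply be averaged, so no tail bounds are needed.

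The ingredients have known origins. Stein's equation is from \cite{Stein}. Our first perturbation has the zero bias law of Goldstein and Reinert \cite{GR}. That law is already implicit in Stein's proof for i.i.d.\ sums, presented by Ho and Chen \cite{HC}, where it is paired with a concentration inequality. The smoothing lemma is a first-moment form of the argument of Berry \cite{Berry} and Esseen \cite{Esseen}; a close version is \cite[Lemma 3.1]{Ver}. Resampling one coordinate is familiar from \cite{ES,CS,Chat}, the conditioning on the data is that of \cite{CK}, and clearing a random denominator is Fieller's device \cite{Fieller}. The variance computation is that of \cite{PCM}, and we prove it again. What we believe to be new is the way these are combined, which removes the longer parts of the earlier proofs.

Section \ref{background} fixes notation, and Section \ref{normality} states the central limit theorem. Section \ref{be} states the Berry-Esseen bounds and compares them with the originals. The bounds are proved in Appendices \ref{app:A}, \ref{app:lemmas} and \ref{app:bounds}, which do not depend on the rest of the appendix.

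\section{Background}
\label{background}

Let $Z_1,\dots,Z_n$ be i.i.d., let $2\le s\le n$, and put $M=\binom ns$. The letter $S$ ranges over the $s$-element subsets of $\{1,\dots,n\}$. The kernel $h(z_1,\dots,z_s;\omega)$ is real-valued and symmetric in $z_1,\dots,z_s$. In a forest it is the prediction of one tree, and $\omega$ is the randomness used to grow that tree.

\begin{definition}[generalized U-statistic \cite{PCM}]
Let $0<N\le M$ and $p=N/M$. Let $(\omega_S)$ be i.i.d.\ and let $(\rho_S)$ be i.i.d.\ Bernoulli$(p)$, the two families being independent of each other and of the data. With $h_S=h((Z_i)_{i\in S};\omega_S)$ and $\hat N=\sum_S\rho_S$, the complete and incomplete generalized U-statistics are
\[
U=\frac1M\sum_S h_S,\qquad U_N=\frac1{\hat N}\sum_S\rho_Sh_S .
\]
When $\hat N=0$, $U_N$ may be given any value.
\end{definition}

Write $\theta=\E h$, $\zeta_s=\V(h)$, $g(z)=\E h(z,Z_2,\dots,Z_s;\omega)-\theta$ and $\zeta_1=\E g^2(Z_1)$. We assume throughout that $\zeta_1>0$ and $\zeta_s<\infty$. In \cite{PCM}, $U$, $U_N$ and $\zeta_1$ are written $U_{n,s,\omega}$, $U_{n,s,N,\omega}$ and $\zeta_{1,\omega}$. The condition $s\ge2$ is implicit there, since $\zeta_{c,\omega}$ is introduced for $c\le s-1$. (For $s=1$ the variance of $U$ is $\zeta_s/n$, so $\E g^2$ would not give the right scale for a randomized kernel.)

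The two normalizations are
\[
\sigma_1^2=\frac{s^2\zeta_1}{n},\qquad \sigma^2=\sigma_1^2+\frac{\zeta_s}N,
\]
and the bounds are expressed through
\[
\beta=\frac{\E|g|^3}{n^{1/2}\zeta_1^{3/2}},\qquad
r=\left\{\frac sn\left(\frac{\zeta_s}{s\zeta_1}-1\right)\right\}^{1/2},\qquad
\gamma=\frac{\E|h-\theta|^3}{\zeta_s^{3/2}},\qquad
\kappa=\frac{\E|h-\theta|^4}{\zeta_s^2}.
\]
By H\"older's inequality, $\beta\ge n^{-1/2}$ and $1\le\gamma\le\sqrt\kappa$. For a random variable $X$ we write
\[
d(X)=\sup_z|\Pr(X\le z)-\Phi(z)|.
\]

Separating the linear part of $U$ gives
\begin{equation}\label{split}
\frac{U-\theta}{\sigma_1}=W+\Delta,\qquad W=\sum_{i=1}^n\xi_i,\qquad \xi_i=\frac{g(Z_i)}{\sqrt{n\zeta_1}} .
\end{equation}
Let $Z_0$ be one more observation, independent of everything else. If $D$ is a square-integrable function of the data and of $(\omega_S,\rho_S)_S$, let $D^i$ be the result of substituting $Z_0$ for $Z_i$, and define the seminorm
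\[
J(D)=\Big\{\sum_{i=1}^n\E(D-D^i)^2\Big\}^{1/2}.
\]
Finally, set
\[
\pi_j=\binom sj\Big/\binom nj\le\Big(\frac sn\Big)^j,\qquad
K=\Big(\frac ns\Big)^2\max_{2\le j\le s}j\pi_j .
\]
If $s\le 6n/7$, then $K\le\max_j j(6/7)^{j-2}=6(6/7)^4<1.8^2$. The next lemma contains all that we need from the H-decomposition \cite{Hoeff}.

\begin{lemma}\label{var}
For every square-integrable kernel, $s\zeta_1\le\zeta_s$ and $\V(U)\le (s/n)\zeta_s$. The remainder in \eqref{split} satisfies
\[
\E[\xi_i\Delta]=0\quad(1\le i\le n),\qquad \E\Delta^2\le r^2,\qquad J(\Delta)^2\le 2Kr^2 .
\]
\end{lemma}

\section{Asymptotic Normality}
\label{normality}

In this section $n\to\infty$, and $s$, $N$ and $h$ may vary with $n$.

\begin{theorem}\label{clt}
Suppose that $\frac sn\frac{\zeta_s}{s\zeta_1}\to0$ and that
\begin{equation}\label{lind}
\zeta_1^{-1}\,\E\big[g^2\one\{g^2>\varepsilon n\zeta_1\}\big]\to0\quad\text{for every }\varepsilon>0 .
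\end{equation}
Then $(U-\theta)/\sigma_1\rightsquigarrow N(0,1)$. If also $\kappa$ is bounded and $N\to\infty$, then $(U_N-\theta)/\sigma\rightsquigarrow N(0,1)$.
\end{theorem}

\begin{remark}
These are Theorems 1 and 2 of \cite{PCM}, with the sixth moment assumption removed and Lindeberg's condition \eqref{lind} added. That condition is treated as automatic in \cite{PCM}. It holds whenever $\beta\to0$, but it can fail when the kernel changes with $n$. Example \ref{ex:poisson} in Appendix \ref{app:B} satisfies the hypotheses of both original theorems and has a Poisson limit.
\end{remark}

\section{Berry-Esseen Bounds}
\label{be}

\subsection{Bounds for Generalized U-statistics}

We start with the complete statistic.

\begin{theorem}\label{complete}
For all $2\le s\le n$,
\[
d\Big(\frac{U-\theta}{\sigma_1}\Big)\le 4\beta+c_Kr,\qquad c_K=0.79+0.89\sqrt K .
\]
In particular, the bound is at most $4\beta+2.4\,r$ whenever $K\le1.8^2$, and hence whenever $s\le 6n/7$.
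\end{theorem}

Theorem 3 of \cite{PCM} gives $6.1\beta+(1+\sqrt2)r$. It is stated with no upper limit on $s$, but its proof uses $K\le2$ in the estimate of $\E|\Delta-\Delta_i|^2$. Theorem \ref{complete} therefore improves both constants on a range containing every $(n,s)$ covered by that proof. Some restriction is unavoidable: Example \ref{ex:atom} in Appendix \ref{app:range} shows that for $s=n-2$ no bound $C(\beta+r)$ holds with an absolute constant $C$.

The proof rests on one identity. Let $T=W+\Delta$ and $\xi_0=g(Z_0)/\sqrt{n\zeta_1}$. There is an independent variable $Y$ with $\E|Y|=\beta/2$ such that, for Lipschitz $f$,
\[
\E f'(T+Y)=n\,\E[\xi_0f(W+\xi_0+\Delta)]=\sum_{i=1}^n\E[\xi_if(W+\xi_0+\Delta^i)].
\]
The second equality only exchanges $Z_0$ with $Z_i$. The usual obstacle in Stein's method is that $f'$ has a jump. Here $f'$ has disappeared from the right side, which can be compared with $\E[(T+Y)f(T+Y)]$ using only that $f$ is bounded and Lipschitz.

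The same argument covers large incomplete ensembles.

\begin{theorem}\label{large}
Let $q=\{\frac nN(1-p)\frac{\zeta_s}{s\zeta_1}\}^{1/2}$. For all $2\le s\le n$ and $0<N\le M$,
\[
d\Big(\frac{U_N-\theta}{\sigma_1}\Big)\le5\beta+c_Kr+3q .
\]
\end{theorem}

This is Theorem 4 of \cite{PCM} without its term $N^{-1/2+\eta_0}$. The comments above on the range of $s$ apply to it as well. Once the subsampling variance is included in the normalization, no condition on $s$ or $N$ is needed.

\begin{theorem}\label{incomplete}
For all $2\le s\le n$ and $0<N\le M$,
\begin{equation}\label{transfer}
d\Big(\frac{U_N-\theta}{\sigma}\Big)\le\frac54\,d\Big(\frac{U-\theta}{\sigma_1}\Big)+5r+\frac{24\gamma}{\sqrt N}+16\sqrt{\frac{\kappa s}n},
\end{equation}
and consequently
\begin{equation}\label{main}
d\Big(\frac{U_N-\theta}{\sigma}\Big)\le5\beta+8r+\frac{24\gamma}{\sqrt N}+16\sqrt{\frac{\kappa s}n}.
\end{equation}
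\end{theorem}

Theorem 5 of \cite{PCM} assumes that $\kappa$ and $\E|h-\theta|^6/(\E|h-\theta|^3)^2$ are bounded, and gives
\[
C\big\{\beta+\gamma N^{-1/2}+r+N^{-1/2+\eta_0}+(s/n)^{1/3}\big\},\qquad 0<\eta_0<1/2 .
\]
This follows from \eqref{main} with $C=\max(24,16\sup\sqrt\kappa)$. The sixth moment is not used, and the constant does not deteriorate as $p\to1$.

\subsection{The Tighter Bound}

Theorem 6 of \cite{PCM} replaces $(s/n)^{1/3}$ by $(s/n)^{1/2-\eta}$ when $|h-\theta|^2$ and $|h-\theta|^3$, once standardized, are uniformly sub-Gaussian. (The exponent is printed there with the opposite sign, which would make the bound trivial.) This result is also contained in \eqref{main}, because its hypothesis bounds $\kappa$.

To see this, take $\theta=0$, $\zeta_s=1$ and $\kappa>1$, and let $X=(h^2-1)/\sqrt{\kappa-1}$. Then $\E|X|\le2/\sqrt{\kappa-1}$, and H\"older's inequality gives
\[
1=(\E X^2)^3\le(\E|X|)^2\,\E X^4\le\frac{4\,\E X^4}{\kappa-1}.
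\]
Thus $\kappa\le1+4\E X^4$, which is bounded when $X$ is uniformly sub-Gaussian.

\section{Discussion}

The bound for complete generalized U-statistics follows from a variance computation, an exchange of two observations and a smoothing lemma. The only result quoted is the standard calculus estimate for the solution of Stein's equation. The Berry-Esseen theorem for i.i.d.\ sums, which the earlier proof takes as an input, comes out as the case $\Delta=0$. Theorem \ref{incomplete} quotes one further result, the classical inequality for independent sums, which \cite{PCM} uses at the same point.

There are some limits. The exchange uses identically distributed observations, whereas the inequality of Chen and Shao \cite{CS} does not. We do not recover Leung's rate under a third moment of $h$ \cite{Leung}. Nor do we determine how far beyond $s=6n/7$ the constant $1+\sqrt2$ remains valid.

\appendix

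\section{Proofs in Section \ref{background}}
\label{app:A}

Given all variables other than $Z_i$ and $Z_0$, the variables $D$ and $D^i$ are i.i.d. So $\E(D-D^i)^2$ is twice the expected conditional variance of $D$, and
\begin{equation}\label{resample}
\E(D-D^i)^2\le2\,\E(D-R)^2\quad\text{whenever $R$ involves neither $Z_i$ nor $Z_0$.}
\end{equation}

\noindent\textbf{Proof of Lemma \ref{var}:} For $\emptyset\ne A\subseteq S$, put
\[
H_A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\,\E[h_S\mid Z_i,\ i\in B].
\]
This does not depend on the choice of $S\supseteq A$. It integrates to zero in each $Z_i$ with $i\in A$, so the $H_A$ are centered and orthogonal. Now add to each $H_S$ the residual $h_S-\E[h_S\mid Z_1,\dots,Z_n]$. Given the data, these residuals are independent and centered, so orthogonality is preserved. By inclusion-exclusion, and because a fraction $\pi_j$ of the sets $S$ contain a given $j$-set,
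\[
h_S-\theta=\sum_{\emptyset\ne A\subseteq S}H_A,\qquad U-\theta=\sum_{1\le|A|\le s}\pi_{|A|}H_A .
\]
Since $s\ge2$, we have $H_{\{i\}}=g(Z_i)$.

Let $v_j=\binom sj\E H_A^2$, where $|A|=j$. Then $\sum_jv_j=\zeta_s$ and $v_1=s\zeta_1$, and the terms of $U-\theta$ with $|A|=j$ have total variance $\pi_jv_j\le(s/n)v_j$. This gives the first two claims.

The terms with $|A|\ge2$ sum to $\sigma_1\Delta$, so $\E[\xi_i\Delta]=0$. Apply \eqref{resample} to $\sigma_1\Delta$, with $R$ the sum of its terms having $i\notin A$, and sum over $i$. Each $A$ is counted $|A|$ times. As $(s/n)^2\sum_{j\ge2}v_j=\sigma_1^2r^2$, we obtain
\[
\sigma_1^2\,\E\Delta^2=\sum_{j\ge2}\pi_jv_j\le\sigma_1^2r^2,\qquad
\sigma_1^2J(\Delta)^2\le2\sum_{j\ge2}j\pi_jv_j\le2K\sigma_1^2r^2 .\tag*{$\blacksquare$}
\]

\section{Proofs in Section \ref{normality}}
\label{app:B}

\noindent\textbf{Proof of Theorem \ref{clt}:} The first hypothesis says that $r^2+s/n\to0$. In \eqref{split}, $\Delta\to0$ in $L^2$ by Lemma \ref{var}, and $W\rightsquigarrow N(0,1)$ by Lindeberg's theorem. Since $\Phi$ is continuous, $d((U-\theta)/\sigma_1)\to0$. The second claim follows from $\gamma\le\sqrt\kappa$ and \eqref{transfer}, which is proved below. \hfill$\blacksquare$

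\begin{example}[a Poisson limit]\label{ex:poisson}
Let $n=s^2$, let the $Z_i$ be uniform on $[0,1]$, let $\omega$ be a fair random sign, and take
\[
h=\sum_{i=1}^s\big(\one\{Z_i\le1/n\}-1/n\big)+s^{-1/6}\omega .
\]
Then $n\zeta_1\to1$, $\zeta_s\sim s^{-1/3}$ and $\E h^6=O(1/s)=O(\zeta_s^3)$. Hence $\zeta_s/(n\zeta_1)\to0$, and the moment ratios in \cite[Theorem 2]{PCM} are bounded. But $\Delta\to0$ in $L^2$ and $W$ is a standardized Binomial$(n,1/n)$ variable, so $U/\sigma_1$ converges to a centered Poisson$(1)$ law.

For $N=\lceil M/2\rceil$, $U_N/\sigma$ has the same limit. Indeed, $\hat N/N\to1$ in probability, $\E(\hat NU_N/N-U)^2\le\zeta_s/N$, and $\zeta_s/(N\sigma_1^2)\le2\zeta_s/(n\zeta_1)\to0$.
\end{example}

\section{Proofs in Section \ref{be}}

A bound involving an infinite moment is trivial, so in each proof we take the moments in the bound to be finite.

\subsection{Two Lemmas}
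\label{app:lemmas}

\begin{lemma}[smoothing]\label{smooth}
If $X$ and $Y$ are independent, then $d(X)\le\frac54\,d(X+Y)+5\,\E|Y|$.
\end{lemma}

\begin{proof}
Let $\delta=d(X)$. Since $\Phi'\le0.4$, we have $\Pr(a<X\le b)\le2\delta+0.4(b-a)$ for $a\le b$. Given $Y$, each of the events
\[
\{z+\delta/2-Y<X\le z\},\qquad\{z<X\le z-\delta/2-Y\}
\]
is empty unless $|Y|>\delta/2$, and then has probability at most $2\delta+0.4(|Y|-\delta/2)\le4|Y|$. Therefore
\[
\Pr(X+Y\le z-\delta/2)-4\E|Y|\le\Pr(X\le z)\le\Pr(X+Y\le z+\delta/2)+4\E|Y| .
\]
Subtracting $\Phi(z)$ and taking the supremum gives $\delta\le d(X+Y)+\delta/5+4\E|Y|$.
\end{proof}

We quote the following facts about Stein's equation \cite[Lemmas 2.2 and 2.3]{CGS}. For fixed $z$, the function $f(w)=\sqrt{2\pi}\,e^{w^2/2}\Phi(w\wedge z)\{1-\Phi(w\vee z)\}$ is Lipschitz. With $f'(z)$ read as the left derivative, it satisfies, for all $u$ and $w$,
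\begin{equation}\label{stein}
\begin{gathered}
f'(w)-wf(w)=\one\{w\le z\}-\Phi(z),\\
|f(w)|\le\sqrt{2\pi}/4<0.63,\qquad|f'(w)-f'(u)|\le1 .
\end{gathered}
\end{equation}
By the last inequality, $f(w)-cw$ is $\frac12$-Lipschitz for some constant $c$.

The next lemma is an i.i.d.\ counterpart of \cite[Theorem 2.1]{CS}.

\begin{lemma}[exchange]\label{swap}
Let $W$ be as in \eqref{split}. Let $D$ be a square-integrable function of the data and of $(\omega_S,\rho_S)_S$, with $\E[\xi_iD]=0$ for $1\le i\le n$. Then
\[
d(W+D)\le4\beta+0.79\,\E|D|+\tfrac58J(D).
\]
\end{lemma}

\begin{proof}
Put $T=W+D$ and $\xi_0=g(Z_0)/\sqrt{n\zeta_1}$, so that $\E\xi_0=0$, $n\E\xi_0^2=1$ and $n\E|\xi_0|^3=\beta$. Let $Y$ be independent of everything else, with the law defined by
\[
\E\varphi(Y)=n\,\E\Big[\xi_0^2\int_0^1\varphi(u\xi_0)\,du\Big].
\]
Then $\E|Y|=\beta/2$, and for every $w$,
\[
\E f'(w+Y)=n\,\E[\xi_0\{f(w+\xi_0)-f(w)\}]=n\,\E[\xi_0f(w+\xi_0)].
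\]
Exchanging $Z_0$ and $Z_i$ preserves the joint law, fixes $W+\xi_0$, and turns $\xi_0$ into $\xi_i$ and $D$ into $D^i$. Hence
\[
\E f'(T+Y)=n\,\E[\xi_0f(W+\xi_0+D)]=\sum_{i=1}^n\E[\xi_if(W+\xi_0+D^i)].
\]
Evaluating \eqref{stein} at $T+Y$ and taking expectations now gives
\begin{align*}
\Pr(T+Y\le z)-\Phi(z)
&=\sum_{i=1}^n\E\big[\xi_i\{f(W+\xi_0+D^i)-f(W+\xi_0+D)\}\big]\\
&\quad+\E\big[W\{f(T+\xi_0)-f(T+Y)\}\big]-\E[(D+Y)f(T+Y)].
\end{align*}
The variable $\xi_i$ is independent of $D^i$, and $W$ is independent of $(\xi_0,Y)$. Thus $\E[\xi_i(D^i-D)]=\E[W(\xi_0-Y)]=0$, and in the first two terms we may replace $f(w)$ by the $\frac12$-Lipschitz function $f(w)-cw$.

In absolute value, the first term is then at most $\frac12J(D)$ by Cauchy-Schwarz. The second is at most $\frac12\E|W|\,(\E|\xi_0|+\E|Y|)\le\frac34\beta$, since $\E|\xi_0|\le n^{-1/2}\le\beta$. The third is at most $0.63(\E|D|+\beta/2)$. So
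\[
d(T+Y)\le1.07\beta+0.63\,\E|D|+\tfrac12J(D),
\]
and Lemma \ref{smooth} with $\E|Y|=\beta/2$ completes the proof.
\end{proof}

\subsection{Berry-Esseen Bounds for Generalized U-statistics}
\label{app:bounds}

\noindent\textbf{Proof of Theorem \ref{complete}:} Apply Lemma \ref{swap} with $D=\Delta$. By Lemma \ref{var}, $\E|\Delta|\le r$ and $\frac58J(\Delta)\le0.89\sqrt K\,r$. \hfill$\blacksquare$

\bigskip
For the incomplete statistic, shift and scale $h$ so that $\theta=0$ and $\zeta_s=1$. Then $\sigma_1^2\le s/n$ by Lemma \ref{var}. For real $x$, define
\[
B_x=\frac1N\sum_S(\rho_S-p)(h_S-x),\qquad\text{so that}\qquad U+B_x-x=\frac{\hat N}N(U_N-x).
\]
The events $\{U_N\le x\}$ and $\{U+B_x\le x\}$ therefore coincide unless $\hat N=0$, and $\Pr(\hat N=0)\le(1-p)/N$ by Chebyshev's inequality. By monotonicity, the distance from a distribution function to $\Phi$ on the whole line exceeds their distance on $[-a,a]$ by at most $\Phi(-a)\le1/(2a^2)$. Thus, for all $\tau,a>0$,
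\begin{equation}\label{ratio}
d(U_N/\tau)\le\sup_{|x|\le a\tau}d\Big(\frac{U+B_x}\tau\Big)+\frac{1-p}N+\frac1{2a^2}.
\end{equation}

\noindent\textbf{Proof of Theorem \ref{large}:} We may assume $q\le1$. Note that $q^2=s(1-p)/(N\sigma_1^2)$. Take $\tau=\sigma_1$ and $a=\sqrt n$ in \eqref{ratio}. Its last two terms are then at most $q$ and $\beta$, and the supremum involves only $x^2\le s$.

The summands of $B_x$ are orthogonal to each other and to every $\xi_i$, so $\E B_x^2=(1-p)(1+x^2)/N\le\frac32\sigma_1^2q^2$. The part of $B_x$ involving $Z_i$ is $N^{-1}\sum_{S\ni i}(\rho_S-p)h_S$, whose second moment is $\sigma_1^2q^2/n$. Hence $J(B_x)^2\le2\sigma_1^2q^2$ by \eqref{resample}. Lemmas \ref{var} and \ref{swap}, with $D=\Delta+B_x/\sigma_1$, bound the supremum in \eqref{ratio} by $4\beta+c_Kr+2q$. \hfill$\blacksquare$

\bigskip
The last proof uses the classical Berry-Esseen inequality, with the constant from \cite{Shev}. If finitely many independent centered variables $X_k$ have total variance $V>0$, then
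\begin{equation}\label{classical}
d\Big(V^{-1/2}\sum_kX_k\Big)\le0.56\,V^{-3/2}\sum_k\E|X_k|^3 .
\end{equation}
A Gaussian summand may be left out of the sum on the right: split it into $m$ i.i.d.\ pieces and let $m\to\infty$.

\bigskip
\noindent\textbf{Proof of Theorem \ref{incomplete}:} Put $t=\sqrt{s/n}$, so that $N^{-1/2}\le\sigma\le t+N^{-1/2}$. We may assume $\sigma\le1$, since otherwise \eqref{transfer} is trivial. Fix $x$ with $x^2\le\sigma$. Let $G$ be an independent standard normal variable, and set
\[
X=\sqrt N\,B_x+\sqrt p\,G=\sqrt N\,\big(B_x+G/\sqrt M\big).
\]

Let $\mathcal F$ be generated by the data and the $\omega_S$. Given $\mathcal F$, $X$ is a sum of independent centered variables. Its variance is $V$, and the third absolute moments of its non-Gaussian summands total at most $L$, where
\[
V=p+\frac{1-p}M\sum_S(h_S-x)^2,\qquad L=\frac1{M\sqrt N}\sum_S|h_S-x|^3 .
\]
We claim that
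\begin{equation}\label{cond}
\sup_z|\Pr(X\le z\mid\mathcal F)-\Phi(z)|\le2L+2|V-1| .
\end{equation}
If $V<1/2$, the right side exceeds one. If $V\ge1/2$, the claim follows from \eqref{classical} and the bound $|\partial_v\Phi(z/\sqrt v)|\le1$ for $v\ge1/2$.

Next we average the right side of \eqref{cond}. Since $|x|\le1\le\gamma$, we have $\E L\le8\gamma/\sqrt N$. Also
\[
V-1=(1-p)\Big\{\frac1M\sum_S(h_S^2-1)-2xU+x^2\Big\},
\]
so the variance bound of Lemma \ref{var}, applied to the kernels $h^2$ and $h$, gives $\E|V-1|\le t\sqrt\kappa+2t+\sigma$.

Because $U$ is $\mathcal F$-measurable, \eqref{cond} shows that the distribution functions of $U+X/\sqrt N$ and $U+G/\sqrt N$ differ by at most $2\E L+2\E|V-1|$. Conditioning on $G$ shows that the latter is within $d(U/\sigma_1)$ of the centered normal distribution function with variance $\sigma_1^2+1/N=\sigma^2$. Therefore
\[
d\Big(\frac{U+B_x}\sigma+\frac G{\sigma\sqrt M}\Big)\le d(U/\sigma_1)+\frac{16\gamma}{\sqrt N}+2t\sqrt\kappa+4t+2\sigma .
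\]

It remains to remove $G$. As $1/M=\pi_s\le(s/n)^2$,
\[
\frac{\E|G|}{\sigma\sqrt M}\le\frac{s}{n\sigma_1}=\frac1{\sqrt{n\zeta_1}}=\sqrt{r^2+t^2}\le r+t .
\]
Apply Lemma \ref{smooth}, and then \eqref{ratio} with $\tau=\sigma$ and $a=\sigma^{-1/2}$, to get
\[
d(U_N/\sigma)\le\tfrac54\,d(U/\sigma_1)+5r+\frac{20\gamma}{\sqrt N}+\tfrac52t\sqrt\kappa+10t+3\sigma+\frac1N .
\]
Since $\sigma\le t+N^{-1/2}$ and $N,\gamma,\kappa\ge1$, this proves \eqref{transfer}. For $s\le6n/7$, \eqref{main} follows from Theorem \ref{complete}. For $s>6n/7$, its right side exceeds one. \hfill$\blacksquare$

\subsection{Discussion on the Range of $s$}
\label{app:range}

The next example shows that Theorems 3 and 4 of \cite{PCM} cannot hold for all $s$ with absolute constants. Like \cite[Example 4.1]{CS}, it exploits the fact that a small remainder can move a comparatively large amount of probability across a point.

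\begin{example}[an atom at zero]\label{ex:atom}
Let the $Z_i$ be standard normal, and take $s=n-2$ and $N=M-1$. Fix $0<\varepsilon\le1/2$, let $e(w)=w\one\{|w|\le\varepsilon\}$, and put
\[
h_S=G_S-e(G_S),\qquad G_S=s^{-1/2}\sum_{i\in S}Z_i .
\]
Then $\theta=0$ and $\E e(G_S)^2\le\varepsilon^3$. Projecting $h_S$ onto sums of functions of one observation gives $\zeta_s-s\zeta_1\le\varepsilon^3$ and $\sqrt{s\zeta_1}\ge1-\varepsilon^{3/2}\ge1/2$. Hence $r\le2\varepsilon^{3/2}$, and $q\to0$ as $n\to\infty$.

Moreover $g(z)=m(z/\sqrt s)$, where $m(u)=u-\E e(u+\sqrt{1-1/s}\,G)$ and $G$ is standard normal. The function $m$ is odd, and differentiating the Gaussian density gives $|m'|\le1+\sqrt2\,\varepsilon\le2$. So $|g(z)|\le2|z|/\sqrt s$ and $\beta\to0$. The upper limit of either bound in \cite{PCM} is therefore at most a constant times $\varepsilon^{3/2}$.

On the other hand, $\max_S|G_S-n^{-1/2}\sum_{i=1}^nZ_i|\to0$ in probability. All the $h_S$ thus vanish together with probability tending to $\Pr(|G|\le\varepsilon)\ge2\varepsilon/3$. An atom of mass $b$ forces $d\ge b/2$, and $\Pr(\hat N=0)\to0$. So both $d(U/\sigma_1)$ and $d(U_N/\sigma_1)$ have lower limit at least $\varepsilon/3$, which contradicts the two bounds when $\varepsilon$ is small.
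\end{example}

\end{document}
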